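# CONTROLLED ENTRY CAN REVERSE LEARNING IN NESTED AGENT TEAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deeply nested worker can be trained by restoring a saved parent state and sampling a rollout group from there. We show that this can reverse the direction of learning, although the reward and the advantage formula stay the same. We study on-policy stochastic gradient training with binary rewards and binary decisions that do not observe the saved state. An advantage rule gives each pass rate a weight, which we assume positive. If the weight is constant, saved states introduce no bias. Otherwise, for every ε there is a two-agent team whose success probability converges to at least 1−ε with root-started groups, and to at most ε once a fixed positive share of groups starts from saved states. This holds almost surely, from every initialization, under every schedule with bounded steps that keeps training both agents. GRPO falls in the second case exactly when its group size is at least four. For GRPO with such groups, the worst limit in a depth-d team with additive value is a Θ(1/d) fraction of the optimum. Without additivity, depth Θ(log(1/ε)) is necessary and sufficient for one training pass to cause the collapse. No audit that compares a fixed number of independent rollouts, and sometimes accepts, prevents the collapse at all depths.

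## 1 INTRODUCTION

Workers far down a delegation chain are rarely called, so they receive little training data. *Training Recursive Agent Swarms at Depth* (Anonymous, 2026; below, the LACA paper) proposes controlled entry as a remedy. The trainer restores the state at which a worker was called, samples a group of continuations, and applies the usual group-relative loss. Theorem 1 of that paper shows that this removes an exponential factor from the cost of collecting usable groups.

That theorem counts groups and leaves their direction open. GRPO standardizes rewards within a group, so it weights each starting state according to its pass rate. With root-started groups, all agents still ascend one common objective (Davis & Recht, 2025). Such an ascent can lower the success probability by at most a constant factor, about 1.43 for groups of eight. With controlled entry, agents at different depths start from different states and ascend different objectives. *Can their small individual biases accumulate into the loss of the whole team's performance?*

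They can, even when every agent is called in every episode. The guarantee for controlled entry therefore cannot be extended from the supply of data to the quality of the trained team, unless the advantage rule has constant weight.

In the model of Section 3, our contributions are:

- We classify the advantage rules that remain unbiased under controlled entry. Every other positive-weight rule can drive a two-agent team from success 1−ε to success ε (Section 4.1).
- We give matching upper and lower bounds in depth, for additive teams under GRPO and for one-pass training of general teams (Section 4.2).
- We show that the reversal survives the LACA paper's collection rule and any fixed independent-sample audit. With exact values and mean updates, program selection can stall at success O(1/d) (Section 5).

## 2 Related Work

**Objectives of group-relative learning.** Liu et al. (2025) identified the difficulty bias of GRPO (Shao et al., 2024). Davis & Recht (2025) computed the objective of a general advantage rule with binary rewards, and our Lemma 1 applies their calculation at a saved state. Bay & Yearick (2026) analyze the same reweighting. Hu et al. (2026) show that variance normalization invalidates a monotone-improvement guarantee. Reweighting root tasks preserves a common objective, which limits the loss. We remove that limit while keeping rewards binary and sampling on-policy.

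**Learning from saved states.** Chen et al. (2026) estimate credit from restored histories, and Samanta et al. (2026) standardize rewards within groups that share a reset state. *Credit Assignment When Rollouts Share a Prefix* (2026), which we know only from excerpts, studies how shared prefixes change the weights of decisions and which objectives the resulting updates admit. We are not aware of an earlier collapse theorem or depth bound for training from saved states.

**Updates without a common objective.** Nota & Thomas (2020) show that dropping a discount factor can lead policy gradient to a pessimal policy. Gao et al. (2026) show that rewards depending on other group members turn GRPO into a game. Neither cause is present here. Our constructions borrow an idea from Abreu & Matsushima (1992): divide an outcome into many small pieces, and move one piece at a time with a small incentive. Our convergence lemma uses the fact that gradient noise shrinks with the gradient, as in Mei et al. (2024).

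## 3 Problem Setting

**Teams.** A team has one root task and makes $n$ binary decisions in a fixed order. Decision $a_j$ is Bernoulli with mean $p_j=1/(1+e^{-\theta_j})$, independently of the past. Each owner makes a consecutive block of decisions and then calls the next owner. Finite random draws, representing tool outputs or a frozen parent's responses, may occur between decisions. The episode ends with a reward $R\in\{0,1\}$.

The team value $J(p)=\mathbb E R$ is a multi-affine function on $[0,1]^n$. A team is *additive* if $J$ is affine. A *chain of depth $d$* has $d$ owners with one decision each, below a frozen root.

**Saved states.** Let $S_j$ be the full history at the call to the owner of decision $j$. The owner's policy does not read it, just as a worker does not read its parent's private context. Define

$$V_j=\mathbb E[R\mid S_j],\qquad D_j=\mathbb E[R\mid S_j,a_j=1]-\mathbb E[R\mid S_j,a_j=0].$$

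Then $\mathbb E V_j=J$ and $\mathbb E D_j=\partial_jJ$, where $\partial_j=\partial/\partial p_j$. A *natural* group consists of $G$ independent episodes. A *controlled* group draws one fresh $S_j$ under the current team and continues it $G$ times independently. Saved states are therefore never stale.

**Advantage rules.** A rule consists of functions $A_g:\{0,1\}^G\to[-\bar A,\bar A]$ for $g=1,\dots,G$. A group gives the update direction

$$X_j=\frac1G\sum_{g=1}^G A_g(R_1,\dots,R_G)\,(a_{j,g}-p_j).$$

The rule's *weight* is the polynomial

$$w(q)=\frac1G\sum_{g}\big(\mathbb E[A_g\mid R_g=1]-\mathbb E[A_g\mid R_g=0]\big),$$

where the other rewards are independent Bernoulli($q$). We assume throughout that $w>0$ on $[0,1]$. Write $w_{\min}$ and $w_{\max}$ for its extremes, $\kappa=w_{\max}/w_{\min}$, and $\phi(q)=\int_0^q w$.

**Runs.** At step $t$, a scheduler chooses an owner, a step size $\eta_t\in(0,\bar\eta]$, and a share $\lambda_t\in[0,1]$. It may use the whole past and any trial simulations. A fresh group is then drawn, which is controlled with probability $\lambda_t$ and natural otherwise. Each of the owner's logits moves by $\eta_tX_j$. A run is *fair* if every owner's step sizes sum to infinity almost surely.

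**Lemma 1 (Mean update).** *At share $\lambda$, we have $\mathbb E X_j=p_j(1-p_j)h_j$ and $\mathbb E X_j^2\le \bar A^2p_j(1-p_j)$, where*

$$h_j=\lambda\,\mathbb E[w(V_j)D_j]+(1-\lambda)\,w(J)\,\partial_jJ. \tag{1}$$

*Moreover, $h_j=\partial_jU_j$ for $U_j=\lambda\,\mathbb E\phi(V_j)+(1-\lambda)\phi(J)$.*

We call $h_j$ the *drift* and $U_j$ the *owner's objective*. All owners have the same objective when $\lambda=0$.

**Reversal.** A team is *$(\varepsilon,\lambda)$-reversed* if the following hold for every finite initialization and every fair run:

1. If all groups are natural, then $p\to\mathbf 0$ almost surely, and $J(\mathbf 0)\ge1-\varepsilon$.
2. If $\lambda_t\ge\lambda$ for all $t$, then $p\to\mathbf 1$ almost surely, and $J(\mathbf 1)\le\varepsilon$.

Below, $\varepsilon\in(0,1/2)$ and $\lambda\in(0,1]$. Constants $C$ depend only on the rule and $\lambda$, unless stated otherwise.

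## 4 Training Direction Under Controlled Entry

### 4.1 Advantage Rules and Reversal

Consider one worker trained by GRPO with $G=8$, and two equally likely saved states. Its success probabilities in these states are $0.5-0.06a$ and $0.9+0.05a$, so $a=1$ costs $0.005$ on average. However, $w\le1.87$ on $[0.44,0.5]$ and $w\ge2.32$ on $[0.9,0.95]$. The controlled drift is therefore positive at every policy, and the worker learns the worse action.

One such update loses little. With a second owner, the losses can be repeated.

**Theorem 1 (Dichotomy for advantage rules).**

*(a) If $w$ is constant, then $\mathbb E X_j=w\,\partial J/\partial\theta_j$ in every team, at every share.*

*(b) Otherwise, for every $\varepsilon$ and $\lambda$, there is an $(\varepsilon,\lambda)$-reversed team consisting of a root and one child, each with at most $C/\varepsilon$ decisions.*

In the construction, the bias first makes the child worse at one subtask. The root, whose gradient is unbiased, then stops using the child for that subtask. This changes the child's saved states and moves the bias to the next subtask.

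**Corollary 1 (GRPO).** *GRPO has constant weight for $G=2,3$. For every $G\ge4$, its weight is nonconstant and strictly increasing near $q=1$. Subtracting the group mean without standardizing gives constant weight for every $G\ge2$.*

**Result 1: every nonconstant positive weight can reverse learning.**

### 4.2 Depth and Accumulated Loss

We now give each owner a single decision. In an additive team, the true effect of each decision is independent of all other policies. Reversal occurs even then.

**Theorem 2 (Additive teams).**

*(a) Consider an additive team with $d$ decisions and optimal value $J^\star$. Almost surely, if a fair run converges to a point $p^\infty$, then*

$$J(p^\infty)\ge\frac{J^\star}{1+(\kappa-1)d}.$$

*(b) Suppose $w'>0$ somewhere in $(0,1)$. For every $\lambda$ and every $d>2C$, there is a $(C/d,\lambda)$-reversed additive chain of depth $d$.*

Without additivity, the loss can grow exponentially with depth. An *ascending pass* trains each owner at most once, at a fixed share, by an amount that does not decrease that owner's objective. This includes any number of sufficiently small mean updates per owner.

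**Theorem 3 (General chains).** *Suppose $w$ is nonconstant.*

*(a) For every $\varepsilon$ and $\lambda$, there is an $(\varepsilon,\lambda)$-reversed chain of depth at most $C\log(1/\varepsilon)$ in which $\partial_jJ<0$ for every owner at every policy. In this chain, one ascending pass at share $\lambda$ takes an interior policy from $J>1-\varepsilon$ to $J<\varepsilon$.*

*(b) In any team, an ascending pass from $J\ge1-\varepsilon$ to $J\le\varepsilon$ trains at least $\log(1/\varepsilon-1)/\log\kappa$ owners.*

In part (a), action 0 is strictly better for the team whatever the other owners do. Every owner nevertheless learns action 1.

**Result 2: logarithmic depth is necessary and sufficient for collapse in one pass.**

## 5 Collection, Selection, and Audit

The LACA paper combines controlled entry with three further components. We examine them separately.

**Collection.** Its benchmark rule draws four natural groups. It then adds controlled groups until four groups have mixed rewards or eight have been drawn. We model the update as the average of $X_j$ over the four mixed groups, with no update if fewer are found.

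**Proposition 1 (Natural groups first).** *Under GRPO with $G\ge4$ and this collection rule, every fair run converges almost surely to $\mathbf 1$ on the teams of Theorems 1(b), 2(b), and 3(a), built with $\lambda=1/(2^{G+3}+1)$.*

**Selection and audit.** LACA ranks ordered subsets of owners by their gain after a further learning stage, and audits the chosen update before keeping it. We treat two cases.

A *mean update* replaces $X_j$ by its expectation. An *$N$-sample audit* draws $N$ episodes from the current team and $N$ from the proposed team, all independently. It accepts with a probability that is a fixed function of these $2N$ rewards and is not identically zero. The function may encode any significance test.

**Theorem 4 (Limits of selection and auditing).** *Suppose $w'>0$ somewhere in $(0,1)$.*

*(a) In the chain of Theorem 2(b), start with all $p_j\ge1-1/d$. Then $J\le(C+1)/d$, and every nonempty finite sequence of mean updates with shares at least $\lambda$ strictly lowers $J$. An exact-value selector over such sequences therefore chooses STOP, at every lookahead.*

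*(b) For every $\varepsilon$ and $N$, there is an $(\varepsilon,\lambda)$-reversed additive chain of depth at most $C'N/\varepsilon^2$ with the following property. If each proposed single-owner update must pass an $N$-sample audit, every fair run with shares at least $\lambda$ still converges almost surely to $\mathbf 1$. Here $C'$ depends on the rule, $\lambda$, and $\bar\eta$.*

An audit can only react to the small loss in one update. In a deep enough chain, this reaction is weaker than the bias.

**Scope.** These are worst-case results with large constants. The convergence statements are asymptotic and make no prediction about the LACA paper's benchmarks. We do not model AdamW, clipping, or KL penalties. Part (b) does not cover audits that share seeds between the two arms, as that paper's audit does.

The constructions also need a parameter to be shared across saved states. With separate parameters for each state, a positive weight only rescales each state's gradient. Finally, Theorem 3(b) concerns one pass, and we leave open whether repeated passes allow smaller depth.

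## 6 Conclusion

Controlled entry changes the states on which a group-relative rule conditions. For a nonconstant weight, this gives the owners different objectives, and the resulting losses can compound until almost no success remains. Theorem 1(a) identifies the repair: when groups start from saved states, use a constant-weight rule, such as mean-centering without standardization.

## REFERENCES

D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica*, 60(5), 1992.

Anonymous. Training recursive agent swarms at depth. Under review at ICLR 2027, 2026.

Y. Y. Bay and K. A. Yearick. GRPO, Dr. GRPO, and DAPO are three operations on one number: The group-standard-deviation identity. arXiv:2607.00152, 2026.

Y. Chen et al. Exact is easier: Credit assignment for cooperative LLM agents. arXiv:2603.06859, 2026.

*Credit assignment when rollouts share a prefix.* arXiv:2612.50673, 2026.

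D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.

J. Gao, Y. Shi, P. Hu, and E. M. Harrison. When rewards depend on the group, GRPO plays a tournament. arXiv:2611.02404, 2026.

T. Hu et al. SeeUPO: Sequence-level agentic-RL with convergence guarantees. arXiv:2602.06554, 2026.

Z. Liu et al. Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783, 2025.

J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.

C. Nota and P. S. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020.

A. Samanta et al. Credit assignment with resets in language model reasoning. arXiv:2605.25507, 2026.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

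## A Theory and Proofs

### A.1 Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Condition on $S_j$. The rewards of the other continuations are independent Bernoulli($V_j$) variables, independent of continuation $g$. Averaging over them turns $A_g$ into an affine function of $R_g$. The mean of these slopes over $g$ is $w(V_j)$. Since

$$\mathbb E[a_j-p_j\mid S_j]=0,\qquad \mathbb E[R(a_j-p_j)\mid S_j]=p_j(1-p_j)D_j,$$

a controlled group has mean $p_j(1-p_j)\mathbb E[w(V_j)D_j]$. The same calculation at the empty history gives the natural term.

Cauchy–Schwarz gives $X_j^2\le \bar A^2G^{-1}\sum_g(a_{j,g}-p_j)^2$, which proves the second-moment bound. Finally, the law of $S_j$ does not depend on $p_j$, and $\partial_jV_j=D_j$. Hence $h_j=\partial_jU_j$. □

*Proof of Corollary 1.* In a mixed group with $k$ successes, GRPO gives advantage $\sqrt{(G-k)/k}$ to a success and $-\sqrt{k/(G-k)}$ to a failure. Uniform groups receive zero. Thus

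$$w(q)=\sum_{k=0}^{G-1}b_k\binom{G-1}{k}q^k(1-q)^{G-1-k},\qquad b_k=\sqrt{\frac{G-1-k}{k+1}}+\sqrt{\frac{k}{G-k}} .$$

The coefficients are positive and satisfy $b_k=b_{G-1-k}$. They all equal $1$ for $G=2$ and $\sqrt2$ for $G=3$. For $G\ge4$,

$$w'(1)=(G-1)(b_0-b_1)=(G-1)\left(\frac{G-2}{\sqrt{G-1}}-\sqrt{\frac{G-2}{2}}\right)>0 .$$

For $A_g=R_g-\bar R$, the weight is $1-1/G$. □

### A.2 Supporting Lemmas

**Lemma 2 (Drift determines the limit).** *Let $\theta_t$ be one logit, with bounded increments $\Delta_t$, and set $v_t=p_t(1-p_t)$. Suppose that, conditionally on the past,*

$$\mathbb E\Delta_t=\eta_tv_th_t,\qquad \mathbb E\Delta_t^2\le K\eta_tv_t,$$

*where $h_t$ is bounded, $\eta_t\ge0$, and $\sum_t\eta_t=\infty$ almost surely. Then, almost surely, $\liminf h_t>0$ implies $p_t\to1$, and $\limsup h_t<0$ implies $p_t\to0$.*

*Proof.* Write $\theta_t=\theta_0+\sum_{i<t}\eta_iv_ih_i+M_t$ and $B_t=\sum_{i<t}\eta_iv_i$. The martingale $M$ has predictable variation $\langle M\rangle_t\le KB_t$. Almost surely, a square-integrable martingale converges on $\{\langle M\rangle_\infty<\infty\}$ and satisfies $M_t/\langle M\rangle_t\to0$ on the complement (Williams, 1991, §§12.13–12.14).

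If $B_\infty<\infty$, then $\theta_t$ has a finite limit. So $v_t$ stays bounded away from zero, which contradicts $\sum\eta_t=\infty$. Hence $B_t\to\infty$ and $M_t/B_t\to0$. It follows that all limit points of $\theta_t/B_t$ lie between $\liminf h_t$ and $\limsup h_t$. □

By Lemma 1, this applies to every logit in a fair run. We set its step size to zero when its owner is not selected.

**Lemma 3 (Ordered reversal).** *Suppose the decisions can be ranked so that, for every $j$ and every share in $[\lambda,1]$, we have $h_j>0$ at all $p\in[0,1]^n$ whose coordinates ranked before $j$ equal 1. Then every fair run with shares at least $\lambda$ converges almost surely to $\mathbf 1$.*

*Proof.* The drift is a polynomial in $p$ and the share. By compactness, it is bounded below by a positive constant near the stated face. If all earlier-ranked coordinates tend to 1, Lemma 2 gives $p_j\to1$. Induct on the rank. □

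**Lemma 4 (Bias against true gradient).** *Let $E$ be an event determined by $S_j$. Suppose $\mathbb E[D_j;E]=0$, $\mathbb E[w(V_j)D_j;E]\ge0$, and $D_j\le0$ outside $E$. Then, at every share in $[\lambda,1]$,*

$$h_j\ge\lambda\,\mathbb E[w(V_j)D_j;E]-w_{\max}|\partial_jJ| .$$

*Proof.* We have $\partial_jJ=\mathbb E[D_j;E^c]\le0$. Hence both $\mathbb E[w(V_j)D_j;E^c]$ and $w(J)\partial_jJ$ are at least $-w_{\max}|\partial_jJ|$. Substitute in (1). □

When $w$ is nonconstant, fix $u$, $\alpha>0$, $c>0$, and a sign $s$ such that

$$sw'\ge c\quad\text{on }[u-3\alpha,\,u+3\alpha]\subset(0,1).$$

Take $s=+1$ whenever $w'>0$ somewhere. Put $\gamma=c\alpha^2$. A *random sign* is an independent uniform element of $\{-1,1\}$.

**Lemma 5 (Neutral chains).** *There are chains of depth $M$ whose success probability is $u$ for every action vector, with the following properties.*

*(a) If $s=+1$, then for every $M$ and at every policy,*

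$$\mathbb E[w(V_k)D_k]\ge\gamma\rho_k^2/4,\qquad \rho_k=\prod_{i>k}\frac{1+p_i}{2}.$$

*(b) If $s=-1$ and $M$ is even, then $\mathbb E[w(V_k)D_k]\ge\gamma/\sqrt{2M}$ whenever $p_1=\dots=p_{k-1}=1$.*

*Proof.* (a) Draw a random sign $Z_0$ before the first call. If $a_k=1$, set $Z_k=Z_{k-1}$. If $a_k=0$, keep $Z_{k-1}$ with probability $1/2$, and otherwise draw a new random sign. The team succeeds with probability $u+\alpha Z_M$.

Every $Z_k$ is uniform given the actions, so the value is $u$. Also,

$$V_k=u+\alpha yZ_{k-1},\qquad D_k=\frac{\alpha\rho_kZ_{k-1}}{2},\qquad y=\frac{\rho_k(1+p_k)}{2}\ge\frac{\rho_k}{2} .$$

Therefore

$$\mathbb E[w(V_k)D_k]=\frac{\alpha\rho_k}{4}\,[w(u+\alpha y)-w(u-\alpha y)]\ge\frac{\gamma\rho_k^2}{4}.$$

(b) Draw a random sign $\xi_0$ at the start, and a random sign $\xi_k$ just before owner $k$ is called. Let $H$ be the majority of $\xi_0,\dots,\xi_M$. Let $T$ be the first index with $a_T=0$, and put $\xi_T=0$ if there is none. The team succeeds with probability $u+\alpha(H+\xi_T)$, which has mean $u$ given the actions.

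Suppose all earlier actions equal 1. With $H_k=\mathbb E[H\mid\xi_0,\dots,\xi_k]$,

$$V_k=u+\alpha\big(H_k+(1-p_k)\xi_k\big),\qquad D_k=-\alpha\xi_k .$$

Fix the earlier signs, and use superscripts $\pm$ for $\xi_k=\pm1$. Then $V_k^+-V_k^-\ge\alpha(H_k^+-H_k^-)\ge0$. Hence

$$\mathbb E[w(V_k)D_k]=\frac\alpha2\,\mathbb E[w(V_k^-)-w(V_k^+)]\ge\gamma\,\mathbb E[\xi_kH]=\gamma\binom{M}{M/2}2^{-M}\ge\frac{\gamma}{\sqrt{2M}} .\qquad\square$$

Rank the owners from last to first in case (a), and from first to last in case (b). For $M=2m$, both cases give

$$\mathbb E[w(V_k)D_k]\ge\frac{\gamma}{4\sqrt m}\quad\text{whenever all earlier-ranked probabilities equal 1.} \tag{2}$$

### A.3 Proof of Theorem 1

Part (a) follows from (1) and $\mathbb E D_j=\partial_jJ$.

For part (b), set $\beta=\varepsilon/2$. Let $m$ be the smallest integer exceeding both $2/\varepsilon$ and $2w_{\max}/(\lambda\beta\gamma)$. Then $5\le m\le C/\varepsilon$.

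**Construction.** The root acts first, at the empty history, and chooses $b_1,\dots,b_m$ with probabilities $q_k$. The child chooses $a_1,\dots,a_m$ with probabilities $p_k$. Before the child is called, the environment selects one of two branches.

- With probability $1-\beta$, it selects the main branch. After the child acts, a uniform subtask $k$ is drawn. The team succeeds with probability $(1-b_k)(1-a_k)+b_k(2-a_k)/m$.
- With probability $\beta$, it selects the side branch $E$, and immediately draws a random sign $Z$ and an index $K$. If a fair coin shows heads and some $b_k$ is 0, then $K$ is the first such index. Otherwise $K$ is uniform. The team succeeds with probability $u+\alpha Z(2+sa_K)$.

The side branch has value $u$ under every policy, so

$$J=\beta u+\frac{1-\beta}{m}\sum_k\Big[(1-q_k)(1-p_k)+\frac{q_k(2-p_k)}m\Big].$$

Thus $J(\mathbf 0)\ge1-\beta$ and $J(\mathbf 1)\le\beta+1/m\le\varepsilon$. The derivatives are

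$$\frac{\partial J}{\partial p_k}=-\frac{1-\beta}{m}\Big(1-q_k+\frac{q_k}m\Big),\qquad \frac{\partial J}{\partial q_k}=\frac{1-\beta}m\Big(\frac{2-p_k}{m}-(1-p_k)\Big).$$

**Natural groups.** The first derivative is negative on the whole cube, so Lemma 2 gives $p_k\to0$. At $p_k=0$ the second derivative is negative, so $q_k\to0$.

**Controlled groups.** Rank the decisions as $a_1,b_1,a_2,b_2,\dots,a_m,b_m$. The root's saved state is empty, so its drift is $w(J)\,\partial J/\partial q_k$ at every share. This is positive when $p_k=1$.

For the child's decision $a_k$, suppose $q_1=\dots=q_{k-1}=1$. Then

$$\Pr(K=k\mid E)\ge\tfrac12(1-q_k+1/m).$$

On $E\cap\{K\ne k\}$, the effect of $a_k$ is $D=0$. On $E\cap\{K=k\}$, we have $D=s\alpha Z$ and $V=u+\alpha yZ$, where $y=2+sp_k\in[1,3]$. Averaging over $Z$ gives

$$\mathbb E[w(V)D\mid E,K=k]=\frac{s\alpha}{2}\,[w(u+\alpha y)-w(u-\alpha y)]\ge\gamma .$$

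Also, $\mathbb E[D;E]=0$, and $D\le0$ on the main branch. By Lemma 4, the drift of $a_k$ is at least

$$\Big(1-q_k+\frac1m\Big)\Big(\frac{\lambda\beta\gamma}{2}-\frac{w_{\max}}m\Big)>0 .$$

Lemma 3 completes the proof. □

### A.4 Proof of Theorem 2

**(a)** Fix $p$, $j$, and $x\in[0,1]$. Let $p'$ equal $p$ with coordinate $j$ replaced by $x$. The variable $V_j'=V_j+(x-p_j)D_j$ is a conditional success probability with mean $J(p')$.

At any share, (1) gives $h_j=\mathbb E[WD_j]$ for some random $W\in[w_{\min},w_{\max}]$. Hence

$$(x-p_j)h_j=\mathbb E[W(V_j'-V_j)]\ge w_{\min}J(p')-w_{\max}J(p). \tag{3}$$

Apply this at $p=p^\infty$, and suppose $J(p')>\kappa J(p^\infty)$ with $x>p_j^\infty$. By (3) and continuity, $\liminf h_j>0$ along the run. Lemma 2 then gives $p_j^\infty=1$, a contradiction. The case $x<p_j^\infty$ is symmetric.

So changing one coordinate of $p^\infty$ gains at most $(\kappa-1)J(p^\infty)$. By additivity, changing all coordinates gains at most $d$ times this amount.

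**(b)** Before the first call, the environment selects a branch. With probability $\beta$, it runs the chain of Lemma 5(a) with $M=d$; call this event $E$. Otherwise, the team succeeds with probability $1-d^{-1}\sum_ka_k$. Then

$$J=\beta u+(1-\beta)\Big(1-\frac1d\sum_kp_k\Big). \tag{4}$$

This function is affine, with $J(\mathbf 0)\ge1-\beta$ and $J(\mathbf 1)\le\beta$. All its derivatives are negative, so natural runs converge to $\mathbf 0$ by Lemma 2.

At shares of at least $\lambda$, Lemmas 4 and 5(a) give

$$h_k\ge\frac{\lambda\beta\gamma\rho_k^2}{4}-\frac{w_{\max}}d . \tag{5}$$

Set $C=20w_{\max}/(\lambda\gamma)$ and $\beta=C/d$. Rank the owners from last to first. When all earlier-ranked probabilities equal 1, we have $\rho_k=1$ and $h_k\ge4w_{\max}/d>0$. Lemma 3 applies. □

### A.5 Proof of Theorem 3

**(a) Construction.** Fix an integer $m$ with $\lambda\gamma/(4\sqrt m)>3w_{\max}/m$. Put

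$$L=\lfloor\log_2(1/\varepsilon)\rfloor+2,\qquad \mu_\ell=2^{\ell-L-1}\quad(1\le\ell\le L+1).$$

The chain has $L$ stages of $2m$ consecutive owners, so its depth is at most $C\log(1/\varepsilon)$.

Rank each stage's owners as in (2). Call the first $m$ *openers* and the other $m$ *spoilers*. Let $x_\ell$ and $y_\ell$ be the average actions of the openers and spoilers of stage $\ell$, and set $x_0=1$.

An episode starts *live*. If it is live at the start of stage $\ell\le L$, the environment selects one of three branches before that stage's first call:

- With probability $\mu_\ell(1-x_{\ell-1})$, the reward is fixed at 1.
- With probability $\mu_\ell x_{\ell-1}$, the reward is determined by the neutral chain of Lemma 5, played by this stage's owners. Call this event $E_\ell$.
- With probability $1-\mu_\ell$, the stage's owners act. The reward is then fixed at 0 with probability $3y_\ell/4$, and otherwise the episode stays live.

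An episode that is live after stage $L$ succeeds with probability $1-(1-u)x_L$. All owners are called even after the reward has been determined.

**Team value.** Given the actions, the success probability is

$$\sum_{\ell=1}^{L+1}r_\ell\,\mu_\ell\,\big(1-(1-u)x_{\ell-1}\big),\qquad r_\ell=\prod_{i<\ell}(1-\mu_i)\Big(1-\frac{3y_i}4\Big). \tag{6}$$

The blocks of actions are independent, and (6) is affine in each block average. So $J$ is given by (6) with $x_\ell$ and $y_\ell$ replaced by their expectations. We use this reading from now on.

At $p=\mathbf 0$, we have $\sum_\ell r_\ell\mu_\ell=1$. Thus $J(\mathbf 0)=1-(1-u)\mu_1>1-\varepsilon$.

At $p=\mathbf 1$, we have $r_\ell\le4^{1-\ell}$. Thus $J(\mathbf 1)\le2\mu_1<\varepsilon$.

Every $r_\ell$ is positive on the whole cube, and $0<u<1$. So (6) has a strictly negative derivative in every $p_j$. By Lemma 2, natural runs converge to $\mathbf 0$.

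**Derivative bounds.** For an opener in stage $\ell$,

$$|\partial_jJ|=\frac{(1-u)r_{\ell+1}\mu_{\ell+1}}{m}\le\frac{2r_\ell\mu_\ell}{m} .$$

For a spoiler in stage $\ell$, suppose all spoilers in later stages have probability 1. Then $r_i/r_{\ell+1}\le4^{-(i-\ell-1)}$ for $i>\ell$. Therefore

$$|\partial_jJ|\le\frac{3r_\ell}{4m}\sum_{i>\ell}4^{-(i-\ell-1)}\,2^{i-\ell}\mu_\ell\le\frac{3r_\ell\mu_\ell}{m}.$$

**Controlled groups.** Rank the openers of stages $1,\dots,L$ first, followed by the spoilers of stages $L,\dots,1$. Within each block, keep the ranking of (2).

Consider an owner $j$ in stage $\ell$ whose predecessors in this ranking all have probability 1. Then $x_{\ell-1}=1$, so $\Pr(E_\ell)=r_\ell\mu_\ell$. Conditionally on $E_\ell$, inequality (2) applies and $D_j$ has mean zero. The relevant derivative bound above also applies.

Outside $E_\ell$, there are two cases. Either the reward no longer depends on $a_j$, or the episode is in the third branch of stage $\ell$. In that branch, the remaining success probability is nonincreasing in every action, as in (6). So $D_j\le0$ outside $E_\ell$, and Lemma 4 gives

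$$h_j\ge r_\ell\mu_\ell\Big(\frac{\lambda\gamma}{4\sqrt m}-\frac{3w_{\max}}m\Big)>0 .$$

By Lemma 3, the chain is $(\varepsilon,\lambda)$-reversed.

**One pass.** By compactness, there is $\delta>0$ such that $h_j>0$ whenever all predecessors of $j$ have probability at least $1-\delta$. Shrink $\delta$ so that $J>1-\varepsilon$ at $\delta\mathbf 1$ and $J<\varepsilon$ at $(1-\delta)\mathbf 1$. Start at $\delta\mathbf 1$ and raise each probability to $1-\delta$, in rank order. Each move increases the moving owner's objective, because $h_j=\partial_jU_j$.

**(b)** Since $w_{\min}\le\phi'\le w_{\max}$ and $\mathbb E V_j=J$,

$$w_{\min}J\le U_j\le w_{\max}J,\qquad w_{\min}(1-J)\le\phi(1)-U_j\le w_{\max}(1-J).$$

Suppose an update changes the value from $J$ to $J'$ without decreasing $U_j$. Then $J'\ge J/\kappa$ and $1-J'\le\kappa(1-J)$. So the failure odds grow by a factor of at most $\kappa^2$ per owner. The collapse requires a total factor of at least $(1/\varepsilon-1)^2$, which gives the bound. □

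### A.6 Proof of Proposition 1

Generate all eight potential groups independently, with groups 1–4 natural and groups 5–8 controlled. Group $i$ contributes exactly when it is mixed and the following event occurs: fewer than four earlier groups are mixed, and at least three of the other seven are mixed. This event is independent of group $i$. Call its probability $c_i$.

Uniform groups have $X_j=0$. Hence the mean update direction is $\frac14\sum_ic_i\,\mathbb E X_j^{(i)}$. By Cauchy–Schwarz, its second moment is at most $\frac14\sum_ic_i\bar A^2p_j(1-p_j)$. The update therefore meets the moment conditions of Lemma 2, with step size $\frac{\eta_t}{4}\sum_ic_i$ and drift (1) at share

$$\lambda_t=\frac{c_5+\dots+c_8}{c_1+\dots+c_8}.$$

Let $P$ be the probability that at least three of groups $2,3,4,6,7,8$ are mixed. Any three groups omit at least one controlled group. Symmetry and a union bound thus give $c_1=\dots=c_4\le4P$.

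Group 1 is uniform with probability $J^G+(1-J)^G\ge2^{1-G}$. Hence $c_5\ge2^{1-G}P\ge2^{-G-1}c_1$, and

$$\lambda_t\ge\frac{c_5}{4c_1+c_5}\ge\frac1{2^{G+3}+1}.$$

In each of our teams, $J$ stays in a compact subinterval of $(0,1)$. So $c_1$ is bounded away from zero, and fairness is preserved. The proof of Lemma 3 now applies. □

### A.7 Proof of Theorem 4

**(a)** If all $p_i\ge1-1/d$, then $\rho_k\ge(1-\frac1{2d})^{d}\ge\frac12$. With $\beta=C/d$, inequality (5) gives $h_k\ge w_{\max}/(4d)>0$ for every owner. Each mean update therefore raises one probability and stays in this region. By (4), it strictly lowers $J$, and $J\le\beta+1/d$ throughout.

**(b)** Use the chain of Theorem 2(b) with $\beta=\varepsilon$. By (4), $J\in[\delta,1-\delta]$, where $\delta=\varepsilon\min\{u,1-u\}$.

Let $\pi(J,J')$ be the audit's acceptance probability when the current and proposed values are $J$ and $J'$. It is a nonzero, nonnegative combination of the terms

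$$J^a(1-J)^{N-a}\,(J')^{b}(1-J')^{N-b}.$$

On $[\delta,1-\delta]^2$, it is therefore bounded away from zero and satisfies $|\partial_{J'}\log\pi|\le N/\delta$.

A proposed increment $\eta X_k$ changes $J$ by at most $\bar\eta|X_k|/(4d)$. Put

$$\tau=\frac{\bar\eta N}{4\delta d},\qquad Y=\frac{\pi(J,J')}{\pi(J,J)},$$

so that $|\log Y|\le\tau|X_k|$. If $\tau\bar A\le1$, then $|Y-1|\le2\tau|X_k|$ and $Y\le3$.

The committed increment has mean $\eta\,\pi(J,J)\,\mathbb E[X_kY]$ and second moment at most $3\eta^2\pi(J,J)\,\mathbb E X_k^2$. By Lemma 1, it meets the conditions of Lemma 2 with step size $\eta\,\pi(J,J)$ and a drift $\tilde h_k$ satisfying

$$|\tilde h_k-h_k|\le2\tau\bar A^2 .$$

These step sizes still have infinite sum. When $p_i=1$ for all $i>k$, inequality (5) gives

$$h_k-2\tau\bar A^2\ge\frac{\lambda\varepsilon\gamma}{4}-\frac{w_{\max}}d-\frac{\bar\eta N\bar A^2}{2\delta d}.$$

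For a suitable $C'$ and $d=\lfloor C'N/\varepsilon^2\rfloor$, the right side is positive and $\tau\bar A\le1$. The induction in Lemma 3, applied to the continuous lower bound $h_k-2\tau\bar A^2$, gives $p\to\mathbf 1$ almost surely. The same choice of $d$ makes the unaudited chain $(\varepsilon,\lambda)$-reversed. □
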